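# Tight Bounds for Edge-Expansion Committees on Interval Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bielous and Meir proposed electing the approval-based committee whose induced voter graph has the largest edge-expansion. They proved that this is NP-hard even for voter-interval preferences, and their exact algorithms enumerate all committees. We strengthen both the hardness result and the algorithms. Consider $n$ voters, $m$ candidates and committee size $k$. On voter-interval profiles, an optimal committee can be found in time $n^{O(\sqrt k)}\operatorname{poly}(m)$. On the same domain the problem is W[1]-hard in $k$, and the Exponential Time Hypothesis (ETH) excludes time $f(k)(n+m)^{o(\sqrt k)}$. Voter-interval profiles also admit an efficient polynomial-time approximation scheme, where the previous guarantee was a factor of $n$. On candidate-interval profiles, ETH excludes time $f(k)(n+m)^{o(k)}$. The voter-interval results rest on a structural theorem: the edge-expansion of a proper interval graph is attained by a prefix of its vertex order.

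**Keywords:** Approval-Based Committee Voting, Edge-Expansion, Proper Interval Graphs, Parameterized Complexity, Approximation Schemes

## 1. Introduction

A committee can represent every voter and still leave the electorate divided into camps with no representative in common. The *interlacing* framework of Dong et al. [6] measures this effect. It joins two voters when they approve a common committee member, and evaluates the committee by the resulting graph. Their objectives count adjacent pairs (PAIRS) and connected pairs (CONS). Neither detects a thin bridge between two large groups, so Bielous and Meir [2] proposed maximizing the edge-expansion of the graph. This objective is called CHGR.

PAIRS and CONS can be optimized in polynomial time on one-dimensional preferences [6]. The main complexity theorem of [2] shows that CHGR behaves differently: it is NP-hard on voter-interval (VI) profiles. The reduction uses large committees and a tiny gap between yes- and no-instances. It therefore does not say how the running time must depend on $k$, or how well the optimum can be approximated. We answer both questions for VI profiles, and the first for candidate-interval (CI) profiles.

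### 1.1 Related work

**Interlacing.** Besides VI hardness, Bielous and Meir [2] give an algorithm with running time $\binom mk2^{O(k^2)}\operatorname{poly}(n,m)$ on the voter-candidate-interval (VCI) domain, which contains VI and CI. They also show that on CI profiles every committee with a connected graph is an $n$-approximation. This carries over to VCI once dominated candidates are removed. We know of no later improvement of these bounds. Neoh et al. [12] extend the PAIRS and CONS algorithms to participatory budgeting.

**Cuts in interval graphs.** Bonsma et al. [3] solve uniform sparsest cut on proper interval graphs in linear time. That problem divides the boundary of $S$ by $|S|(n-|S|)$, and its optimal cuts need not be optimal for edge-expansion. The separator lemma of [2] reduces to prefixes those cuts that separate the two ends of the voter order. Our structural theorem covers all cuts.

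**Techniques.** Our VI reduction takes two ideas from [2]. Large end cliques give all relevant cuts a common threshold, and small shifts of a candidate pass a monotone constraint from one cut to another. Packing a 3-SAT formula into few equations is standard in integer programming; see [7]. The exact algorithm uses the planarity of one-queue layouts [8, 1] and planar separators [10].

### 1.2 Our contribution

| | Bielous and Meir [2] | This paper |
|---|---|---|
| VI, hardness | NP-hard | NP-complete; W[1]-hard; no $f(k)(n+m)^{o(\sqrt k)}$ time under ETH (Theorem 5) |
| VI, exact | $\binom mk2^{O(k^2)}\operatorname{poly}(n,m)$ | $n^{O(\sqrt k)}\operatorname{poly}(m)$ (Theorem 7) |
| VI, approximation | $1/n$ of the optimum | $1-\varepsilon$ of the optimum in time $f(\varepsilon)\operatorname{poly}(n,m)$ (Theorem 8) |
| VI, score of one committee | exponential in $k$ | polynomial (Corollary 3) |
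| CI, hardness | NP-hard | W[1]-hard; no $f(k)(n+m)^{o(k)}$ time under ETH (Theorem 6) |

Under ETH, the optimal exponent is thus $\Theta(\sqrt k)$ on VI, and $\Theta(k)$ on CI and VCI.

## 2. Preliminaries

Write $x_+=\max\{x,0\}$ and $(a,b]=\{a+1,\dots,b\}$. For disjoint vertex sets $X,Y$, let $e(X,Y)$ be the number of edges between them.

### 2.1 Committees and expansion

An election has $n\ge2$ voters, $m$ candidates and a committee size $k\le m$. The *support* of a candidate is the set of voters approving it. In the *committee graph* $G_C$, two voters are adjacent if some member of $C$ has both in its support. Let $\partial S$ be the set of edges leaving $S$. The CHGR *score* of $C$ is $h(G_C)$, where
$$h(G)=\min_{0<|S|\le n/2}\frac{|\partial S|}{|S|}.$$
The problem **Cheeger-Committee** asks, given an election and a rational $\rho>0$, whether some committee of size $k$ has score at least $\rho$.

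### 2.2 Spatial preference domains

A profile is *VI* if the voters can be ordered so that every support is an interval. It is *CI* if the candidates can be ordered so that every ballot is an interval. Such orders can be found in polynomial time [4].

**Dominance.** Adding edges never lowers $h$. As in [6, 2], an algorithm may therefore search over committees of size *at most* $k$, after discarding empty supports, duplicates, and supports contained in others. We call the resulting profile *reduced*. A reduced VI profile has at most $n$ supports $(l,r]$, and their left and right ends increase strictly in the same order.

**Prefix cuts.** A graph on $(0,n]$ is an *umbrella graph* if, whenever $x<y<z$ and $xz$ is an edge, both $xy$ and $yz$ are edges. Up to isomorphism these are the proper interval graphs [11]. Every VI committee graph is one. Let $L(x)$ and $R(x)$ be the first and last vertices of the closed neighborhood of $x$. Both are nondecreasing in $x$. Put $D(t)=\min\{t,n-t\}$. As in [2], the boundary of the prefix $(0,t]$ has size
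$$\partial_t=\sum_{x\le t}(R(x)-t)_+. \tag{1}$$
The graph is *$\rho$-good* if $\partial_t\ge\rho D(t)$ for all $t$.

**Lemma 1.** *Let a committee have supports $(l_i,r_i]$, with both ends increasing in $i$. For $a\le b$, put*
$$F_{a,b}(t)=\sum_{i=a}^{b-1}(l_{i+1}-l_i)(r_i-t)+(t-l_b)(r_b-t).$$
*If $l_b\le t$, then $\partial_t\ge F_{a,b}(t)$. Equality holds if also $t\le l_{b+1}$ and $r_{a-1}\le t\le r_a$, where conditions on nonexistent indices are void.*

*Proof.* A voter in $(l_i,t]$ contributes at least $r_i-t$ to (1), which gives the inequality. Under the extra conditions, voters up to $l_a$ contribute nothing, and for $a\le i\le b$ every voter $x\in(l_i,\min\{l_{i+1},t\}]$ has $R(x)=r_i$. ∎

## 3. Structural Properties

**Theorem 2 (Prefix theorem).** *Every umbrella graph $G$ on $n\ge2$ vertices satisfies*
$$h(G)=\min_{0<t<n}\frac{\partial_t}{D(t)}.$$

The theorem needs unweighted edges. In $K_4$, give the edge $\{2,3\}$ weight 2 and all other edges weight 1. Weights do not increase as endpoints move apart. Yet $\{2,3\}$ has expansion 2, while every prefix has expansion at least $5/2$.

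**Proof idea.** Color the two sides of a cut. An interval that is not too close to the right end is the origin of at least $\rho$ cut edges per vertex of its minority color. Using this, we find in a minimal counterexample a vertex whose neighborhood can be compared with a prefix cut. The comparison may lose a product term. Optimality of the cut then forces enough non-edges and additional cut edges to cover the loss. The proof is in Appendix A.

**Corollary 3.** *On VI profiles, the score of a committee can be computed in polynomial time, and Cheeger-Committee is in NP.*

## 4. Complexity

### 4.1 A source problem

Both reductions start from the following problem.

**Separable-Equations**

- *Input:* Positive integers $d,B$, and tables of functions $g_{p,j}:\{0,\dots,B\}\to\{-B,\dots,B\}$ for $1\le p,j\le d$. We require $g_{1,1}(\xi)=\xi-B$ and $g_{1,j}(\xi)=\xi$ for $j>1$.
- *Question:* Is there $\xi\in\{0,\dots,B\}^d$ with $\sum_jg_{p,j}(\xi_j)=0$ for every $p$?

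The first equation thus reads $\sum_j\xi_j=B$.

**Lemma 4.** *Separable-Equations is NP-hard and W[1]-hard in $d$. Under ETH it has no $f(d)B^{o(d)}$-time algorithm, for any function $f$.*

*Proof.* The required first equation can be added to any system. Replace $B$ by $dB$, extend each table by repeating its last entry, and add a slack variable that occurs only in the new equation. Padding equalizes the numbers of variables and equations.

Multicolored Clique is W[1]-hard in the number of colors [5]. Number the vertices. Use one variable per color to select a vertex, and one per pair of colors to select an edge, with surplus values repeating a choice. Two equations per pair say that the edge has the selected vertices as endpoints.

Now take a 3-SAT formula with $c$ clauses. Write each clause as $\ell_1+\ell_2+\ell_3-1-s-s'=0$, where the $\ell_i$ are its literals and $s,s'$ are new Boolean unknowns. Each left side has absolute value at most 3. A combination of them with weights $1,4,16,\dots$ therefore vanishes only if all of them do. Combine the equations in $d$ groups of nearly equal size. Split the at most $5c$ unknowns likewise into $d$ groups, and read each group from the low bits of one variable. This gives $B=2^{O(1+c/d)}$.

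Taking $d=c$ proves NP-hardness. With $d$ a large constant, an $f(d)B^{o(d)}$ algorithm would solve 3-SAT in time $O(2^{\delta c})$ for any prescribed $\delta>0$. This contradicts ETH by the sparsification lemma [9]. ∎

### 4.2 Hardness on voter-interval profiles

**Theorem 5 (VI hardness).** *On VI profiles, Cheeger-Committee is NP-complete and W[1]-hard in $k$. Under ETH it has no $f(k)(n+m)^{o(\sqrt k)}$-time algorithm, for any function $f$. This holds even for reduced profiles.*

**Reduction overview.** The seats form $2d$ rows of $d+1$ slots, plus one final slot. A candidate in a variable slot encodes a value by a small shift of its support. Some prefix cuts force values to be nonincreasing down each column. Others test one inequality per row. The first and last rows pin the sum of the values, so all rows agree. Details are in Appendix B.1.

### 4.3 Hardness on candidate-interval profiles

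**Theorem 6 (CI hardness).** *On CI profiles, Cheeger-Committee is W[1]-hard in $k$. Under ETH it has no $f(k)(n+m)^{o(k)}$-time algorithm, for any function $f$.*

**Reduction overview.** Voters with long ballots let one seat influence many cuts in different ways. Values no longer have to be copied, so $O(d)$ seats suffice. Details are in Appendix B.2.

### 4.4 Tractability for bounded committee size

Every positive score is a fraction with numerator at most $n^2$ and denominator at most $n$. Both algorithms below try all such thresholds $\rho$ and use the largest one accepted. If none is accepted, all committees have score zero.

We describe each test as a nondeterministic procedure with few configurations. Searching its configuration graph gives a deterministic algorithm, and an accepting path yields the committee.

**Theorem 7.** *On VI profiles, a CHGR-optimal committee can be computed in time $n^{O(\sqrt k)}\operatorname{poly}(m)$.*

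*Proof.* Reduce the profile, and fix $\rho>0$ and a size $\kappa\le\min\{k,n\}$. For a committee $c_1<\dots<c_\kappa$, let $\Phi_i=\sum_{j<i}(l_{j+1}-l_j)r_j\le n^2$. Then
$$F_{a,b}(t)=\Phi_b-\Phi_a-t(l_b-l_a)+(t-l_b)(r_b-t).$$
Call $(i,c_i,\Phi_i)$ the *record* of $i$. The records of $a\le b$ *certify* $t$ if $l_b\le t$ and the right side above is at least $\rho D(t)$.

*The procedure.* Let $W=\lceil34\sqrt k\rceil$. A configuration holds at most $W$ records, a set $\mathcal I$ of created indices, and a set $\mathcal T$ of certified cuts. Each of the two sets must be a union of at most $W$ intervals. There are $n^{O(\sqrt k)}$ configurations. Starting from the empty one, three moves are allowed.

1. Create a record for some $i\notin\mathcal I$ and add $i$ to $\mathcal I$. For each of $i\pm1$ already in $\mathcal I$, that record must be held, and the two records must respect the candidate order and the recurrence for $\Phi$.
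2. Add to $\mathcal T$ any set of cuts certified by held records.
3. Discard a record.

The procedure accepts when all indices are created and all $0<t<n$ are certified. Each index is created once, and only differences of $\Phi$ are used. By Lemma 1 and Theorem 2, an accepting run defines a committee of score at least $\rho$.

*A planar graph.* Conversely, take such a committee. Put $a(t)=\min\{i:r_i>t\}$ and $b(t)=\max\{i:l_i<t\}$. Both are nondecreasing, and $a(t)\le b(t)$ by connectivity. By Lemma 1, these two records certify $t$. Let $H$ be the path $1,\dots,\kappa$ together with the chords $\{a(t),b(t)\}$.

To see that $H$ is planar, list the distinct chords $a_j<b_j$ in order of $t$. Set $\alpha_j=a_j+j\delta$ and $\beta_j=b_j+j\delta$ for a tiny $\delta>0$. Both sequences increase strictly. Hence there is an increasing piecewise linear bijection $\varphi$ of $\mathbb R$ with $\varphi(\alpha_j)=\beta_j$ and $\varphi(x)\ge x+1$. Let $\theta$ map $[0,\varphi(0)]$ linearly onto $[0,1]$, and extend it by $\theta(\varphi(x))=\theta(x)+1$.

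Draw the point $x$ at radius $e^{\theta(x)}$ and angle $2\pi\theta(x)$. The half-line becomes a spiral. Each chord $\alpha_j\beta_j$ becomes a radial segment between consecutive turns, so nothing crosses. Contracting each arc $[i,i+\frac12]$ shows that $H$ is planar.

*An accepting run.* A planar graph on $\kappa$ vertices has a set of at most $\sqrt{8\kappa}$ vertices that separates the rest into two parts of size at most $2\kappa/3$ [10]. List this separator first, and then each part recursively. In any initial segment of the list, at most $\sqrt{8\kappa}\sum_{j\ge0}(2/3)^{j/2}\le16\sqrt\kappa$ vertices have a neighbor outside the segment.

Create the records in this order. After each creation, set $\mathcal T=\{t:a(t),b(t)\in\mathcal I\}$, and discard the records whose neighbors in $H$ have all been created. Every record is held when it is needed. Since $H$ contains the path, $\mathcal I$ consists of at most $16\sqrt\kappa+1$ intervals. By monotonicity of $a$ and $b$, the set $\mathcal T$ consists of at most twice as many. The run is therefore legal, and it accepts. ∎

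### 4.5 An efficient approximation scheme

**Theorem 8.** *On VI profiles, for every $\varepsilon\in(0,1)$, a size-$k$ committee with at least $1-\varepsilon$ times the optimal score can be computed in time $2^{O(\varepsilon^{-1}\log(2/\varepsilon))}\operatorname{poly}(n,m)$.*

Distinct positive scores differ by a factor of at least $1+n^{-3}$. The dependence on $1/\varepsilon$ therefore cannot be polynomial unless P = NP.

*Proof.* Reduce the profile and fix $\rho>0$. Put $K=\lceil2/\varepsilon\rceil$ and $T(t)=\rho D(t)$. The function $T$ is concave and nonnegative on $[0,n]$.

A *reach function* is a nondecreasing map $R$ with at most $k$ values, such that $R(x)$ is the right end of a support containing $x$, and $R(x)>x$ for $x<n$. For the committee formed by these supports, $\partial_t$ is at least the sum in (1). Every committee with a connected graph has a reach function for which equality holds.

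*Layers.* Let $z_0=0$, $z_1=1$, and $z_{j+1}=R(z_j)$ for $j\ge1$, until $n$ is reached. For $t$ in the layer $(z_j,z_{j+1}]$, the sum in (1) equals
$$\psi(t)+\sum_{z_j<x\le t}(R(x)-t), \tag{2}$$
where
$$\psi(t)=\max_{z_{j-1}\le u\le z_j}\lambda_u(t),\qquad \lambda_u(t)=\sum_{u<x\le z_j}(R(x)-t).$$
On the first layer, $\psi=0$. Thus a layer affects the next one only through $\psi$, which is a maximum of nonincreasing affine functions.

*A summary of $\psi$.* Put $t_1=z_{j+1}$, so that $\psi(t_1)=0$. Let $t_0$ be the first point of the layer with $\psi(t_0)\le T(t_0)$. The summary stores:

- the points $t_0$ and $t_1$;
- a function $\lambda^*$ among the $\lambda_u$ that attains the maximum at $t_0-1$;
- for $0\le i\le K$, the least $\beta_i\in\{0\}\cup\{(1+1/K)^a:a=0,1,\dots\}$ such that some $u$ has $\lambda_u(t_0)\ge iT(t_0)/K$ and $\lambda_u(t_1)\ge-\beta_i$, if there is one.

Define $\tilde\psi(t)=\lambda^*(t)$ for $t<t_0$. For $t=(1-\theta)t_0+\theta t_1$ with $0\le\theta\le1$ (take $\theta=0$ if $t_0=t_1$), define
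$$\tilde\psi(t)=\max_i\big((1-\theta)\,iT(t_0)/K-\theta\beta_i\big).$$
Then $\tilde\psi\le\psi$. This inequality holds for any choice of $t_0$ in the layer and of $\lambda^*$ among the $\lambda_u$.

Now make the stated choices, and let $t<n$ lie in the layer. If $t<t_0$, the convex function $\lambda^*-T$ is positive at $t_0-1$ and nonpositive at $t_0$. Hence $\tilde\psi(t)>T(t)$.

If $t\ge t_0$, let $\lambda_u$ attain $\psi(t)\ge0$. Put $A=\lambda_u(t_0)\in[0,T(t_0)]$ and $B=-\lambda_u(t_1)$, a nonnegative integer. Then
$$\theta B\le(1-\theta)A\le(1-\theta)T(t_0)\le T(t).$$
For $i=\lfloor KA/T(t_0)\rfloor$ we have $\beta_i\le(1+1/K)B$. Therefore $\tilde\psi(t)\ge\psi(t)-2T(t)/K$.

In both cases, if (2) is at least $T(t)$, it remains at least $(1-\varepsilon)T(t)$ when $\psi$ is replaced by $\tilde\psi$.

*The procedure.* Scan $x=1,\dots,n$ and guess $R(x)$. Maintain the number of values used and the sum $S(x)=\sum_{y\le x}R(y)$. On entering $(z_{j-1},z_j]$ with $z_j<n$, guess $S(z_j)$, $z_{j+1}$, and the point $t_0$ of the next layer. The first two guesses are verified at $x=z_j$.

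The function $\lambda_u(t)=S(z_j)-S(u)-(z_j-u)t$ is then known at time $u$. So the $\beta_i$ can be updated during the scan, and $\lambda^*$ can be picked nondeterministically. At each $t<n$, check that (2), with $\tilde\psi$ in place of $\psi$, is at least $(1-\varepsilon)T(t)$.

If some committee has score at least $\rho$, some run accepts. By Theorem 2, every accepting run gives score at least $(1-\varepsilon)\rho$. Two summaries are held at a time, so there are $n^{O(1)}\,O(K\log n)^{2K+2}$ configurations. Since $(\ln n)^a\le a!\,n$, this is $K^{O(K)}n^{O(1)}$. ∎

## 5. Discussion

On VI profiles, the hardness of CHGR concerns only very precise optimization, since any fixed precision is attainable in polynomial time. The VI and CI domains are both tractable for PAIRS and CONS, but under ETH they have different complexity for CHGR.

Our algorithms do not extend to CI as they stand, because they rely on Theorem 2. Whether CI profiles admit an approximation scheme, or even a constant-factor approximation, remains open. The example after Theorem 2 shows that the weighted committee graphs suggested in [2] also need a different argument.

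## Appendix A. Proof of the Prefix Theorem

Throughout, $G$ is a $\rho$-good umbrella graph with $\rho>0$, and its vertices are colored red and blue. A *cut edge* has endpoints of different colors, and $\operatorname{cut}(X)$ counts the cut edges inside $X$. Let $\operatorname{red}(X)$ and $\operatorname{blue}(X)$ be the color counts of $X$, and let $\mu(X)$ be the smaller one. The *red excess* of $X$ is $\operatorname{red}(X)-\operatorname{blue}(X)$, and $X$ is *weakly red* if this is nonnegative. The same terms are used for blue.

Every statement has a mirror image, obtained by reversing the order. We repeatedly use the fact that a nondecreasing map from a nonempty finite integer interval to itself has a fixed point.

### A.1 Three lemmas

**Lemma 9 (Truncation).** *Let $0\le a<t<n$ and $w=(R(a)-t)_+$, with $R(0)=0$. Then*
$$e\big((a,t],(t,n]\big)\ge\rho\min\{t-a,\ n-t-\min\{w,\rho\}\}.$$

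*Proof.* The terms of (1) are nondecreasing in $x$. If $t\le n/2$, the left side is therefore at least $\frac{t-a}t\partial_t\ge\rho(t-a)$.

All $w(t-a)$ edges between $(a,t]$ and $(t,t+w]$ are present. This settles the case $w\ge\rho$.

Now let $t>n/2$ and $w<\rho$, and put $q=n-t-w$. At least $\rho q$ edges enter the last $q$ vertices. None starts in $(0,a]$, and at most $wq$ start in $(t,t+w]$. So the left side is at least $w(t-a)+(\rho-w)q\ge\rho\min\{t-a,q\}$. ∎

For a vertex $v$, let the *window* $M(v)$ be its closed neighborhood. Let $P(v)$ be the prefix before it and $Q(v)$ the suffix after it. No edge joins $P(v)$ to $Q(v)$. As $v$ increases, $P(v)$ grows and $Q(v)$ shrinks.

**Lemma 10 (Window).** *Write $P,M,Q$ for these sets. Let $\nu$ be the number of nonadjacent pairs of equal color in $M$. For $t\in\{v-1,v\}$,*
$$\operatorname{cut}(M)=\partial_t+\nu+\operatorname{red}(M)\operatorname{blue}(M)-|M\cap(0,t]|\cdot|M\cap(t,n]|.$$
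*In particular, if $G$ has $s$ blue vertices and $v=s+\operatorname{red}(P)-\operatorname{blue}(Q)$, then $\operatorname{cut}(M)\ge\partial_v$. Both statements hold in every umbrella graph.*

*Proof.* Both parts of $M$ are cliques, and all edges across $t$ lie in $M$. So the last product minus $\partial_t$ counts all non-edges of $M$. Also, $\operatorname{red}(M)\operatorname{blue}(M)-\operatorname{cut}(M)$ counts the non-edges with different colors. The difference is $\nu$. In the special case, $|M\cap(0,v]|=\operatorname{blue}(M)$, so the products cancel. ∎

**Lemma 11 (Charging).** *Let $I=(a,c]$ with $c\le n-\rho$. For every coloring, at least $\rho\mu(I)$ cut edges have their left endpoint in $I$.*

*Proof.* We use induction on $|I|$, and may assume $\mu(I)>0$. If $I$ splits into two nonempty intervals that are both weakly red or both weakly blue, then $\mu$ is additive and induction applies.

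Such a split exists if $I$ is unbalanced: some step takes the majority excess of the prefixes from 0 to 1, and we split just before or just after it. So we may assume that $I$ has $s$ vertices of each color and no balanced proper nonempty prefix. Say all these prefixes have a blue majority. Then every suffix of $I$ is weakly red.

A vertex after $c$ is adjacent to a suffix of $I$. Recoloring all such vertices red therefore does not increase the count. The edges to be counted are now exactly the cut edges of $G'=G[(a,n]]$.

Take windows in $G'$, and consider the nondecreasing map
$$v\mapsto a+s+\operatorname{red}(P(v))-\operatorname{blue}(Q(v)).$$
Since $a+1$ is blue and $c$ is red, it sends $I$ into $(a,c-1]$. Let $v$ be a fixed point. Put $p=\operatorname{red}(P)=\mu(P)$ and $q=\operatorname{blue}(Q)=\mu(Q\cap I)$. Lemma 10 in $G'$ and Lemma 9 give
$$\operatorname{cut}(M)\ge e\big((a,v],(v,n]\big)\ge\rho\min\{v-a,c-v\}\ge\rho(s-p-q).$$
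By induction, at least $\rho(p+q)$ further cut edges have their left endpoint in $P$ or in $Q\cap I$. ∎

Vertex $n$ has degree $\partial_{n-1}\ge\rho$, so Lemma 11 applies whenever $R(c)<n$. In particular it applies to all subintervals of $P(v)$, and its mirror image applies to all subintervals of $Q(v)$.

### A.2 Proof of Theorem 2

Take a counterexample with $n$ minimal, so that $h:=h(G)<\rho:=\min_t\partial_t/D(t)$. Since $\rho>0$, consecutive vertices are adjacent.

Color blue a smallest set attaining $h$, and color the rest red. Let $s$ be the number of blue vertices, and put $\omega=n-2s\ge0$. There are $hs$ cut edges. The blue set is connected, since otherwise one of its components would attain $h$. If $\omega=0$, the two colors may be exchanged.

**Step 1: split points.** Call $z$ a *split point* if $0<z<n$ and both $(0,z]$ and $(z,n]$ are weakly red. We claim that every split point satisfies
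$$R(z)\ge\frac{n+z+1}2,\qquad L(z+1)\le\frac{z+1}2. \tag{3}$$

Suppose $R(z)\le(n+z)/2$, and apply Lemma 9 with $a=z$. Whenever $w>0$, we have $n-t-w=n-R(z)\ge t-z$. Hence $G[(z,n]]$ is $\rho$-good. By minimality of $n$, it contains at least $\rho\operatorname{blue}((z,n])$ cut edges. Lemma 11 gives $\rho\operatorname{blue}((0,z])$ more. The total is at least $\rho s>hs$, a contradiction. The second inequality is the mirror image of the first.

**Step 2: choosing a window.** Consider the nondecreasing map
$$f(v)=\lceil n/2\rceil+\mu(P(v))-\mu(Q(v)).$$
Since $|P(v)|,|Q(v)|\le n-2$, its values are vertices. Let $J$ be the interval of vertices $v$ with $L(z+1)\le v\le R(z)$ for every split point $z$. By (3), it contains $\lceil n/2\rceil$.

For $v\in J$ and a split point $z$, we have $z\notin P(v)$ and $z+1\notin Q(v)$. So $|P(v)|\le z-1$ and $|Q(v)|\le n-z-1$, which gives $(z+1)/2\le f(v)\le(n+z)/2$. By (3), $f$ maps $J$ to itself.

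Fix a fixed point $v\in J$, with sets $P,M,Q$. With $p=\mu(P)$ and $q=\mu(Q)$, we have
$$v=\lceil n/2\rceil+p-q.$$
As $P$ contains no split point, the red excess of a nonempty prefix of $P$ never lies in $[0,\omega]$. It starts at $\pm1$ and moves in unit steps. So it has constant sign, and it is negative if $\omega>0$. The same holds for the nonempty suffixes of $Q$.

**Step 3: excluding one-sided colorings.** We first show:

(∗) No vertex $x$ has $P(x)$ weakly blue, $Q(x)$ weakly red, and $x=s+\mu(P(x))-\mu(Q(x))$.

Indeed, Lemmas 10 and 11 would give at least $\rho\big(D(x)+\mu(P(x))+\mu(Q(x))\big)\ge\rho s$ cut edges.

If $P$ and $Q$ have different strict majorities, then $\omega=0$. After exchanging colors if necessary, $v$ then contradicts (∗). So we may assume that all nonempty prefixes of $P$ and all nonempty suffixes of $Q$ have a blue majority.

Next suppose that no blue vertex lies after $v$. Then $Q=\emptyset$ and $v\ge s+p$, and the last $s-p$ vertices are red. At most $s-p$ blue vertices lie outside $P$, so every suffix of $(0,n]$ disjoint from $P$ is weakly red. Every other suffix is the complement of a prefix of $P$, and is weakly red too.

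Consider the nondecreasing map $x\mapsto s+\mu(P(x))-\mu(Q(x))$ on $(0,v]$. Its values are at most $s+p\le v$. They are positive because $\rho\mu(Q(x))\le hs<\rho s$. A fixed point contradicts (∗).

If no blue vertex lies in $(0,v]$, then $P=\emptyset$, $n+1-v\ge s+q$, and the first $s-q$ vertices are red. The mirrored argument applies.

Let $M^-=M\cap(0,v]$ and $M^+=M\cap(v,n]$. Both are cliques. Let $Y$ and $Z$ be their respective sets of blue vertices. The blue set is connected and meets both $(0,v]$ and $(v,n]$, so some edge joins $Y$ to $Z$.

**Step 4: upper bounds.** Let $\ell,\ell'\ge0$ be the blue excesses of $P$ and $Q$. Put
$$\lambda=\ell+\omega,\qquad\lambda'=\ell'+\omega,\qquad E=\ell+\ell'+\omega,\qquad g=\lfloor\omega/2\rfloor.$$
Here $E$ is the red excess of $M$. Write the numbers of cut edges meeting $P$ and $Q$ as $hp+\Gamma$ and $hq+\Gamma'$. By Lemma 11, $\Gamma,\Gamma'\ge0$. With $\nu$ as in Lemma 10, set
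$$\Sigma=\Gamma+\Gamma'+\nu.$$

Let $\tau\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$ and $t=\tau+p-q\in\{v-1,v\}$. Since $p,q\le\lfloor n/2\rfloor-1$, we have $0<t<n$. Hence $\partial_t>hD(t)\ge h(s+g-p-q)$.

The parts of $M$ on the two sides of $t$ have sizes $\operatorname{blue}(M)+\ell'+\tau-s$ and $\operatorname{blue}(M)+\ell+n-\tau-s$. Lemma 10 therefore gives
$$hs=\operatorname{cut}(M)+h(p+q)+\Gamma+\Gamma'>h(s+g)+\Sigma-(\ell'+\tau-s)(\ell+n-\tau-s).$$
For the two choices of $\tau$, the product equals $(\lambda'-g)(\ell+g)$ and $(\ell'+g)(\lambda-g)$. Expanding and dropping the terms $-g\ell$ and $-g\ell'$, we get
$$\Sigma<\ell\lambda'+g(\lambda'-h-g),\qquad\Sigma<\ell'\lambda+g(\lambda-h-g). \tag{4}$$

**Step 5: lower bounds.** For $y\in Y\cup Z$, let $\sigma(y)$ be the blue excess of its neighbors outside $M$. Let $u(y)$ be the red excess of its non-neighbors inside $M$.

For $y\in Y$, the neighbors outside $M$ form a suffix of $P$. All prefixes of $P$ are weakly blue, so $\sigma(y)\le\ell$. Likewise $\sigma\le\ell'$ on $Z$. Put
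$$\eta=(h-|Y|)_+,\qquad\eta'=(h-|Z|)_+.$$

*(a) $\Gamma\ge\ell\eta$ and $\Gamma'\ge\ell'\eta'$.*

The blue part $U$ of $P$ has $|\partial U|\ge h(p+\ell)$. The number of cut edges meeting $P$ is $|\partial U|-\sum_{y\in Y}\sigma(y)$. Hence $\Gamma\ge\ell(h-|Y|)$, and we already know $\Gamma\ge0$. The bound on $\Gamma'$ is symmetric.

*(b) Every nonempty subset $U$ of $Y$ or of $Z$ contains a vertex $y$ with $u(y)+\sigma(y)\ge E-h+|U|$. This vertex has $u(y)\ge\lambda'-h+|U|$ if $U\subseteq Y$, and $u(y)\ge\lambda-h+|U|$ if $U\subseteq Z$.*

The closed neighborhood of $y$ has red excess $E-\sigma(y)-u(y)$. Since $U$ is a clique, recoloring it red decreases the number of cut edges by
$$\sum_{y\in U}\big(E-\sigma(y)-u(y)\big)+|U|^2.$$
At least $h(s-|U|)$ cut edges remain, so this quantity is at most $h|U|$. Averaging over $U$ proves (b).

*(c) If $z\in Z$ and $H$ is the set of red vertices of $M^+$ after $z$, then $\Gamma'+\nu\ge|H|\big(\sigma(z)+u(z)\big)$.*

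At least $u(z)$ red vertices of $M^-$ are nonadjacent to $z$, and hence to all of $H$. So $\nu\ge|H|u(z)$.

It remains to show $\Gamma'\ge|H|\sigma(z)$ when $\sigma(z)>0$. For $i=1,\dots,\sigma(z)$, mark the first vertex at which the blue excess of the prefixes of $Q$ reaches $i$. The marked vertices are blue and adjacent to $z$, hence to all of $H$. They are thus right endpoints of at least $|H|\sigma(z)$ cut edges.

Deleting them splits $Q$ into balanced intervals and a last interval of blue excess $\ell'-\sigma(z)\ge0$. The $\mu$-values of these intervals sum to $q$. By the mirror image of Lemma 11, at least $hq$ further cut edges have an unmarked right endpoint in $Q$. This proves (c), and its mirror image holds too.

**Step 6: the contradiction.** Let $Y_0\subseteq Y$ consist of the vertices with no neighbor in $Z$, and define $Z_0\subseteq Z$ likewise. The bounds of Steps 4 and 5 are symmetric in the two sides, so assume $|Z_0|\ge|Y_0|$. Let $z=\min Z$, let $H$ be as in (c), and put $X=\lambda'-\eta$.

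Apply (b) to the nonempty set $Y\setminus Y_0$. The resulting vertex $y$ is adjacent to $z$, so its red non-neighbors in $M$ lie in $H$. Its blue non-neighbors include $Z_0$. Therefore
$$|H|\ge u(y)+|Z_0|\ge\lambda'-h+|Y|\ge X. \tag{5}$$

*Case 1: $\lambda'\ge h$.* Here $E-h=\ell+\lambda'-h\ge0$. Combining (a), (c), (5), and (b) for $U=\{z\}$ gives
$$\Sigma\ge\ell\eta+(\lambda'-\eta)(\ell+\lambda'-h)=\ell\lambda'+(\lambda'-\eta)(\lambda'-h)\ge\ell\lambda'+(\lambda'-h)^2.$$
This contradicts (4), because $g(x-g)\le x^2$ for all real $x$.

*Case 2: $\lambda'<h$.* By (4) and (a), $\ell\eta\le\Sigma<\ell\lambda'$. Hence $X>0$. By (5), the integer $K=\lceil X\rceil$ is at most both $|H|$ and $|Y|$.

For $1\le i\le K$, let $x_i\in H$ be the $i$-th last red vertex of $M^+$. Let $U_i$ consist of the last $|Y|-K+i$ vertices of $Y$, and let $y_i=\min U_i$. By (b), some $y\in U_i$ has $u(y)\ge X-K+i>i-1$. This vertex has at least $i$ red non-neighbors in $M^+$, so it is not adjacent to $x_i$. Then $y_i$ is not adjacent to $x_i$ either.

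Let $j\ge1$ be the number of vertices of $Z$ before $x_i$. The other $|Z|-j$ vertices of $Z$ are nonadjacent to $y_i$. By (b), one of the first $j$ has at least $\lambda-h+j$ red non-neighbors in $M^-$, and these are nonadjacent to $x_i$.

We have found at least $\lambda-h+|Z|\ge\lambda-\eta'$ non-edges of equal color at $x_i$ or $y_i$. Different indices $i$ give different non-edges, so $\nu\ge X(\lambda-\eta')_+$. Together with (a),
$$\Sigma\ge\ell\eta+\ell'\eta'+(\lambda'-\eta)(\lambda-\eta')_+.$$

View the right side as an affine function of $\eta\in[0,\lambda']$. At $\eta=\lambda'$ it is at least $\ell\lambda'>\Sigma$. At $\eta=0$ it is at least $\ell'\lambda+\omega(\lambda-h)_+$, since $\lambda'=\ell'+\omega$ and $\eta'\le h$. This exceeds $\Sigma$ by the second bound in (4). So the function exceeds $\Sigma$ on the whole interval, a contradiction. ∎

## Appendix B. Omitted Proofs for the Complexity Section

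### B.1 Proof of Theorem 5

Membership in NP is Corollary 3. Given an instance of Separable-Equations, replace each equation by two inequalities. Write these as $\sum_c\gamma_{p,c}(\xi_c)\ge0$ for $0\le p<2d$. Order them so that the first says $\sum_c\xi_c\le B$ and the last says $\sum_c\xi_c\ge B$.

**Construction.** Put
$$w=d+1,\quad K=2dw,\quad A=wB+1,\quad Z=A(2B+2d+1),\quad H=200wZ^2,$$
$$T=\tbinom w2H^2+2wZH,\qquad\Lambda=4K(T-H/2).$$
Set $n=2(\Lambda+KH)$, $k=K+1$ and $\rho=1/(4K)$. The voters are the integers in $(-\Lambda,n-\Lambda]$. Cut $t$ lies just after voter $t$.

There are slots $i=0,\dots,K$. Each candidate of slot $i$ has two parameters $x,y$ and support
$$\big(iH-Z+x,\ (i+w)H+Z+x+y\big].$$

- If $w$ divides $i$, the slot has one candidate, with $x=y=0$.
- If $i=pw+c$ with $1\le c\le d$, the slot has one candidate for each $\xi\in\{0,\dots,B\}$, with $x=A(2\xi-p)$ and $y=\gamma_{p,c}(\xi)$.

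In all cases $|x|+|y|<Z$. Finally, extend the support in slot $0$ to the first voter, and the support in slot $K$ to the last voter. Both ends of the supports increase strictly in the lexicographic order of $(i,\xi)$, so the profile is reduced.

Call a cut $t$ *active* if $wH+Z\le t\le KH-Z$. If slots $0$ and $K$ are used, their cliques give every other prefix cut expansion at least $1\ge\rho$. An active cut has expansion at least $\rho$ exactly when its boundary is at least
$$\rho(\Lambda+t)\in[T-H/2,\ T-H/4]. \tag{6}$$
The two extensions add no edge across an active cut, so we ignore them in the boundary computations below.

**Boundary formula.** Consider any intervals $(l_i,r_i]=(iH+\alpha_i,(i+w)H+\beta_i]$ for $0\le i\le K$, with $-2Z\le\alpha_i\le0\le\beta_i\le2Z$. Let $w\le j\le K$ and $t=jH+u\in[l_j,r_{j-w}]$. By Lemma 1,
$$\begin{aligned}\partial_t&=\sum_{i=j-w}^{j-1}(H+\alpha_{i+1}-\alpha_i)\big((i+w-j)H+\beta_i-u\big)+(u-\alpha_j)(wH+\beta_j-u)\\&=\tbinom w2H^2+H\sum_{i=j-w}^{j-1}(\beta_i-\alpha_{i+1})+\mathrm{err},\end{aligned} \tag{7}$$
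where $|\mathrm{err}|\le16(w+1)Z^2\le H/8$. For a committee with one candidate $(x_i,y_i)$ per slot, this becomes
$$|\partial_t-T-H\Delta_j|\le H/8,\qquad\Delta_j=x_{j-w}-x_j+\sum_{i=j-w}^{j-1}y_i. \tag{8}$$

Let $\xi^p_c$ be the value chosen in slot $pw+c$. The condition $\Delta_j\ge0$ has two possible meanings.

- For $j=(p+1)w$, it says that $\xi^p$ satisfies inequality $p$.
- For $j=pw+c$ with $p\ge1$ and $1\le c\le d$, we have $x_{j-w}-x_j=A\big(2(\xi^{p-1}_c-\xi^p_c)+1\big)$, while $|\sum y_i|<A$. So it says that $\xi^p_c\le\xi^{p-1}_c$.

**Soundness.** Take a committee of score at least $\rho$. It uses slots $0$ and $K$, since otherwise an end voter is isolated.

Suppose it misses a slot $i$ with $0<i<K$. Put $j=\max\{w,i+1\}$, so that $j-w<i<j$. Choose an active $t$ with $|t-jH|\le Z$. All supports of a slot lie in that slot's interval with $\alpha=-2Z$ and $\beta=2Z$. By (7), these enlarged intervals together give $\partial_t\le T+2wZH+H/8$.

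Omitting the $i$-th of them removes all edges between $(iH,(i+1)H-2Z]$ and $((i+w-1)H+2Z,(i+w)H]$. These edges cross $t$, and there are $(H-2Z)^2\ge H^2/4>2wZH+H$ of them. The boundary thus falls below the requirement (6), a contradiction.

So the committee has exactly one candidate per slot. Each interval $[l_j,r_{j-w}]$ contains an active cut. By (6) and (8), every integer $\Delta_j$ is nonnegative. Hence the values are nonincreasing down each column, and
$$B\ge\sum_c\xi^0_c\ge\sum_c\xi^{2d-1}_c\ge B.$$
All rows therefore agree, and their common vector satisfies every inequality.

**Completeness.** Given a solution, choose it in every row. Then all $\Delta_j\ge0$, so $\partial_t\ge T-H/8$ on every interval $[l_j,r_{j-w}]$. Between $r_{j-w}$ and $l_{j+1}$, Lemma 1 gives $\partial_t=F_{j-w+1,j}(t)$. This is concave in $t$, so the same bound holds there. By (6), the committee graph is $\rho$-good. By Theorem 2, its score is at least $\rho$.

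**Polynomiality.** The election has size polynomial in $d$ and $B$, and $k=O(d^2)$. Lemma 4 gives all three hardness statements. ∎

### B.2 Proof of Theorem 6

We first make the equations monotone. For $1\le p\le d$, put
$$G_{p,j}(\xi)=g_{p,j}(\xi)-g_{p,j}(0)+4B(d+1-p)\xi,\qquad\tau_p=4B^2(d+1-p)-\sum_jg_{p,j}(0),$$
and let $G_{d+1,j}=0$. The system $\sum_jG_{p,j}(\xi_j)=\tau_p$ is equivalent to the original one, because its first equation is a multiple of $\sum_j\xi_j=B$.

Each difference $G_{p,j}-G_{p+1,j}$ is nondecreasing and vanishes at 0. For $1\le\theta\le B$, let $n_{p,j,\theta}\ge0$ be its increment from $\theta-1$ to $\theta$. Then
$$G_{p,j}(\xi)=\sum_{p'\ge p}\ \sum_{\theta\le\xi}n_{p',j,\theta}. \tag{9}$$

**Construction.** Let $N=4d+1$ and $k=2N+1$. The candidates form consecutive blocks $-N,\dots,N$. For $1\le j\le d$, block $j$ consists of $c_{j,0}<\dots<c_{j,B}$. Every other block has one candidate. *Gap* $\gamma$ lies between blocks $\gamma$ and $\gamma+1$. There are three kinds of voters, all with interval ballots.

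- *Residents* approve exactly one block. Each end block has $\Lambda$ residents, and each other block has $U$.
- *Connectors* of a gap approve the two blocks next to it.
- For each $(p,j,\theta)$ there are $n_{p,j,\theta}$ *right probes*, approving everything from $c_{j,\theta}$ through block $2(d+p)-j+1$. There are equally many *left probes*, approving everything from block $1-j-2p$ through $c_{j,\theta-1}$.

No probe reaches an end block. A committee with one candidate per block encodes a vector $\xi$. A voter is *attached* to a block if it approves that block's selected candidate. The *load* of a gap is the sum, over all probes and connectors, of the smaller of the numbers of attached blocks on its two sides.

A right probe is attached to block $j$ exactly when $\xi_j\ge\theta$. At a gap $\gamma\ge j$, this attachment raises its contribution by one if $\gamma\le d+p$, and otherwise leaves it unchanged. A left probe is attached to block $j$ exactly when $\xi_j<\theta$. At a gap $\gamma<j$, this raises its contribution by one if $\gamma\ge-p$, and otherwise leaves it unchanged.

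By (9), the probes contribute a constant plus $\sum_jG_{p,j}(\xi_j)$ at gap $d+p$, and a constant minus this sum at gap $-p$. Each connector adds one to its own gap only. So we can choose the numbers of connectors to make the loads of these two gaps
$$T\pm\Big(\sum_jG_{p,j}(\xi_j)-\tau_p\Big).$$
Give every other gap $T$ connectors. Here $T$ is a polynomially bounded positive integer, large enough that every gap has at least $T/2$ connectors. Then $\xi$ is a solution exactly when all loads are at least $T$.

Let $V$ be the number of probes and connectors, and put $U=2V^2$. Let $n_0$ be the number of voters other than the residents of the end blocks. Set $\rho=1/n_0$ and $\Lambda=n_0(T-\frac12)U$.

**Soundness.** A committee of positive score meets every block, since otherwise some residents are isolated. It therefore has one candidate per block.

Suppose some load is at most $T-1$. This gap is not next to an end block. Split the residents at the gap, and put every other voter on a side containing at least half of its attached blocks. Both sides have at least $\Lambda$ voters, and fewer than $(T-1)U+V^2=\rho\Lambda$ edges are cut. So the score is below $\rho$.

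**Completeness.** Suppose all loads are at least $T$. The committee graph is connected, so every nonempty set of at most $n_0$ voters has expansion at least $\rho$. Since $\rho n/2\le TU$, it suffices to show $|\partial S|\ge TU$ whenever $n_0<|S|\le n/2$.

If $S$ splits the residents of an end block, then $|\partial S|\ge\Lambda-1\ge TU$. Otherwise $S$ contains the residents of exactly one end block. Count only the edges between residents and non-residents. Residents of one block are twins, so moving all residents of each inner block to their cheaper side does not increase this count.

Every block now lies on one side, and the two end blocks lie on different sides. If the side changes at exactly one gap, the count is at least $U$ times that gap's load. If it changes at two or more gaps, their connectors alone contribute at least $TU$. In both cases $|\partial S|\ge TU$.

**Polynomiality.** The election has size polynomial in $d$ and $B$, and $k=8d+3$. The theorem follows from Lemma 4. ∎
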